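# Capturing first-order logic with template graph neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template graph neural networks aggregate over the embeddings of finitely many small patterns. With bounded aggregation they compute only first-order node classifiers. We ask on which graphs they compute all of them, and how many layers this takes. For minor-closed classes we give a complete answer in terms of triangle trees, that is, trees with a triangle erected on every edge. If the class omits some triangle tree, constantly many layers suffice. If it contains all triangle trees but not all graphs, as the planar graphs do, then $\Theta(\log n)$ layers are sufficient and necessary. On the class of all graphs, no finite set of templates suffices at any depth. The logarithmic upper bound uses no node identifiers, holds on every class of bounded expansion, and fails on a nowhere dense class. In logical terms, we determine the minor-closed classes on which first-order logic collapses to its one-dimensional fragment.

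## 1 Introduction

A graph neural network (GNN) keeps one feature vector per node and updates it in rounds. Since the work of Barceló et al. (2020), a standard way to measure such a model has been to ask which first-order (FO) node classifiers it expresses. For aggregate-combine GNNs the answer is graded modal logic. Cuenca Grau, Feng, and Wałęga (2026) matched modal and two-variable logics to architectures with *bounded* aggregation, in which multiplicities are capped by a constant.

Luo and Virtema (2026) placed results of this kind in one framework. Their $\mathcal T$-GNNs pass messages along embeddings of patterns from a finite set $\mathcal T$ of templates. They proved that bounded $\mathcal T$-GNNs express exactly the classifiers of a modal logic $\mathrm{GML}(\mathcal T)$. Schönherr et al. (2026) studied the closely related deep embedding networks, which under max aggregation correspond to the unary quantifier alternation fragment of FO.

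The logics $\mathrm{GML}(\mathcal T)$ are fragments of FO that grow with $\mathcal T$, so it is natural to ask whether they exhaust FO. The difficulty is visible in the classifier

$$\varphi_\triangle(x):=\exists y\,\big(E(x,y)\wedge\neg\exists z\,(E(x,z)\wedge E(y,z))\big),$$

which says that some edge at $x$ lies in no triangle. A template can find an edge, and it can find a triangle. However, the absence of a triangle on a given edge is a fact about a pair of nodes, and the network has nowhere to store it.

On sparse graphs, facts about tuples can often be stored at nodes. Dvořák, Král', and Thomas (2013) proved a quantifier elimination theorem of this kind for classes of bounded expansion, and Pilipczuk, Siebertz, and Toruńczyk (2018) gave a parallel version. Blin et al. (2024) evaluate local FO formulae on these classes in $O(\log n)$ rounds of distributed computation with unique identifiers. These methods break symmetry by choosing auxiliary colourings, which a template GNN cannot do. Nor can a template GNN simply identify its input, since it does not distinguish a long cycle from two cycles of half the length.

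The closest classification result that we know is due to Gajarský et al. (2024). They showed that the FO alternation hierarchy collapses on a subgraph-closed class exactly when the class has bounded tree rank. Templates impose a different restriction: quantifiers may alternate any number of times, but only one variable survives each alternation.

**Our contributions.** We determine, for every minor-closed class $\mathcal C$, the depth that bounded template GNNs need in order to capture the FO classifiers on $n$-node graphs (Theorem 16). The templates may depend on the class and on the classifier, but not on $n$.

| The class $\mathcal C$ | Examples | Depth |
|---|---|---|
| omits a triangle tree | forests, bounded pathwidth, bounded feedback vertex number | $O(1)$ |
| contains all triangle trees, but not all graphs | outerplanar, planar, treewidth at most two | $\Theta(\log n)$ |
| contains all graphs | | no depth suffices |

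The logarithmic upper bound holds on all classes of bounded expansion (Theorem 6). It rests on an isomorphism-invariant replacement for quantifier elimination. The constant upper bound (Theorem 13) is proved model-theoretically, and we obtain no explicit constants for it.

All lower bounds use the single classifier $\varphi_\triangle$. Even with arbitrary aggregation functions, it needs logarithmic depth on planar graphs and is not captured on a certain nowhere dense class (Theorem 15).

## 2 Preliminaries

**Graphs and classifiers.** Graphs are finite, simple and undirected, and their nodes are labelled with subsets of a fixed finite set of propositions. A class of graphs contains all labellings of its members. We write $N(K)$ for the set of nodes outside $K$ with a neighbour in $K$. For structures with unary and binary relations, graph terminology refers to the Gaifman graph.

The *triangle tree* $\triangle_{d,h}$ arises from the complete $d$-ary tree of height $h$ by adding, for every edge, a new node adjacent to both of its ends. We call this node the *tip* of the edge.

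An *FO classifier* is a first-order formula $\varphi(x)$ over the edge relation $E$ and the propositions. A formula is *existential* if it has the form $\exists\bar y\,\beta$, where $\beta$ is quantifier-free and may contain negations. Up to equivalence, existential formulae are closed under $\wedge$, $\vee$ and "there are at least $j$ tuples such that".

**Template GNNs.** We recall the model of Luo and Virtema (2026). A *template* $T=(V,E^+,E^-,r)$ consists of a finite set of nodes, disjoint sets of edges and non-edges, and a root. It need not be connected. The set $\mathrm{emb}(T,(G,v))$ consists of the injective maps from $V$ into $G$ that send $r$ to $v$, edges to edges and non-edges to non-edges. A layer with templates $T_1,\dots,T_p\in\mathcal T$ replaces the feature vector $\lambda(v)$ by

$$\mathrm{comb}\Big(\lambda(v),\ \big(\mathrm{agg}_i\{\!\{\mathrm{agg}_{T_i}(\lambda\circ f)\mid f\in\mathrm{emb}(T_i,(G,v))\}\!\}\big)_{i\le p}\Big).$$

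The message function $\mathrm{agg}_{T_i}$ ignores the feature of the root and is invariant under the automorphisms of $T_i$. Otherwise all functions are arbitrary. A *$\mathcal T$-GNN* is a sequence of layers followed by a Boolean classification function. Its initial features are the labels, padded with zeros. It is *$c$-bounded* if no $\mathrm{agg}_i$ distinguishes multiplicity $c$ from larger multiplicities.

The *$m$-view* of $v$ is the set of isomorphism types of the pointed induced subgraphs $(G[W],v)$ with $|W|\le m$, labelled with the current features.

**Proposition 1.**
1. *The output at $v$ of a $c$-bounded layer whose templates have at most $k$ nodes is a function of the $ck$-view of $v$.*
2. *On integer features, every vector-valued function of the $k$-view is computed by a 1-bounded layer whose templates have at most $k$ nodes.*

*Proof.* For 1, the existence of $j\le c$ embeddings with a given message is witnessed on at most $ck$ nodes. For 2, use all templates with at most $k$ nodes in which every pair is an edge or a non-edge. Let each message be an integer code for the isomorphism type of the labelled template, without the root label. Let $\mathrm{agg}_i$ return a code for the set of messages. Together with $\lambda(v)$, these codes determine the $k$-view. ∎

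In particular, one 1-bounded layer evaluates any finite set of *tests*. A test is an existential formula $\theta(x)$ whose atoms are edges, equalities, and conditions on the integer features of its variables.

**Template modal logic.** The logic $\mathrm{GML}(\mathcal T)$ extends propositional logic with formulae $\langle T\rangle^{\ge j}(\psi_1,\dots,\psi_p)$ for $T\in\mathcal T$. Such a formula holds at $v$ if at least $j$ embeddings of $T$ into $(G,v)$ send, for each $i$, the $i$th non-root node to a node satisfying $\psi_i$. We write $\mathrm{GML}(*)$ for the union of these logics over all finite $\mathcal T$.

Up to equivalence, $\mathrm{GML}(*)$ is the least set of formulae $\psi(x)$ that contains the propositions and is closed under Boolean operations and under forming $\exists\bar y\,\beta(x,\bar y)$. Here $\beta$ is a Boolean combination of edges, equalities, and formulae of the set applied to single variables. To see this, split $\beta$ into cases according to the equalities and edges among its variables. Thus $\mathrm{GML}(*)$ defines the same classifiers as the general one-dimensional fragment of Hella and Kuusisto (2014) and the logic EML of Schönherr et al. (2026). By Proposition 1, each of its formulae is captured by a 1-bounded template GNN.

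**Definition 2 (Depth).** Bounded template GNNs *capture $\varphi$ on $\mathcal C$ in depth $L(n)$* if there are a finite set $\mathcal T$ and a number $c$ with the following property. For every $n$, some $c$-bounded $\mathcal T$-GNN with at most $L(n)$ layers agrees with $\varphi$ on all graphs in $\mathcal C$ with at most $n$ nodes.

Our lower bounds hold for this non-uniform notion, whereas the networks in our upper bounds are uniform.

**Sparse classes.** Given a linear order of the nodes, $\mathrm{WR}_r(v)$ is the set of nodes $u$ such that $u$ is the least node of some path of length at most $r$ from $v$ to $u$. A class has *bounded expansion* if and only if for every $r$ there is $w_r$ such that each member has an order with $|\mathrm{WR}_r(v)|\le w_r$ for all $v$ (Zhu 2009). Taking $r=1$ shows that such a class excludes some $K_{t,t}$ as a subgraph. Every minor-closed class other than the class of all graphs has bounded expansion, and every class of locally bounded treewidth is nowhere dense (Nešetřil and Ossona de Mendez 2012).

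## 3 Template GNNs and Bounded Expansion

In this section, we prove the logarithmic upper bound. Since a layer can evaluate an existential formula, our aim is to make the negation of an existential formula existential again.

### 3.1 Levels and guards

We first assign to each node a small set of guards, without making any choices. Peeling a sparse graph in logarithmically many rounds is a familiar device (Barenboim and Elkin 2010; Pilipczuk, Siebertz, and Toruńczyk 2018). Our bound on the number of guards follows the usual passage from admissibility to colouring numbers (Dvořák 2013), with ties allowed.

**Definition 3 (Levels and guards).** Fix a class of structures of bounded expansion and $k\ge1$, and put $d=3w_k$. A *fan* from $v$ to a set $R$ is a family of paths of length between $1$ and $k$ that start at $v$, end in $R$, and are pairwise disjoint apart from $v$. Let $R_0$ be the set of all nodes, and let

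$$R_{i+1}=\{v\in R_i\mid\text{there is a fan of $d+1$ paths from $v$ to $R_i$}\}.$$

The *level* $\ell(v)$ is the largest $i$ with $v\in R_i$. The set $S(v)$ of *guards* of $v$ consists of the nodes $u$ such that some path of length at most $k$ from $v$ to $u$ has no node of level greater than $\ell(u)$. We also regard $S$ as a binary relation.

Note that $v\in S(v)$. Moreover, every connected set $Z$ of at most $k$ nodes has a *centre*, that is, a node of $Z$ that belongs to $S(y)$ for all $y\in Z$. Any node of maximum level in $Z$ is a centre.

**Proposition 4.**
1. *We have $|R_{i+1}|\le|R_i|/2$. In particular, levels are well defined.*
2. *We have $|S(v)|\le s:=(d^k+1)^k$.*
3. *The class of structures expanded by $S$ has bounded expansion.*

*Proof.* For 1, fix an order witnessing $w_k$, and consider a fan of $d+1$ paths from $v\in R_{i+1}$ to $R_i$. The least node of each path lies in $\mathrm{WR}_k(v)$, so it differs from $v$ for at most $w_k$ paths. Each of the other paths ends in its own node $u\in R_i$ with $v\in\mathrm{WR}_k(u)$. Counting these pairs $(v,u)$ gives $2w_k|R_{i+1}|\le w_k|R_i|$.

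For 2, let $S_0(v)$ consist of the nodes $u\ne v$ with $\ell(u)\ge\ell(v)$ that are reachable from $v$ by a path of length at most $k$ whose inner nodes have level below $\ell(v)$. If this set is nonempty, breadth-first search along such paths gives a tree of height at most $k$ with root $v$ and leaf set $S_0(v)$. A non-leaf $y$ has $\ell(y)\le\ell(v)$, and one path to a leaf through each of its children forms a fan to $R_{\ell(y)}$. Hence $y$ has at most $d$ children, and $|S_0(v)|\le d^k$.

Now follow a path witnessing $u\in S(v)$, always jumping to the next node whose level is at least the current one. We arrive at $u$ after at most $k$ jumps, each from some $y$ into $S_0(y)$. This gives the bound.

For 3, put $X_u=\{v\mid u\in S(v)\}$. Every node of $X_u$ is joined to $u$ by a path of length at most $k$ inside $X_u$. Given $r$, put $r'=(r+1)k$ and take an order of the old structure witnessing $w_{r'}$. Order the nodes $u$ of the expanded structure by $\min X_u$, breaking ties arbitrarily.

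Suppose that $u$ is least, in the new order, on a path $P$ of length at most $r$ from $v$ to $u$ in the expanded structure. Then $x=\min X_u$ is the least node of $\bigcup_{y\in P}X_y$ in the old order. This union contains a walk of length at most $r'$ from $v$ to $x$ in the old structure. Thus $x\in\mathrm{WR}_{r'}(v)$ and $u\in S(x)$, which leaves at most $s\,w_{r'}$ possibilities for $u$. ∎

### 3.2 From first-order logic to GNNs

A node cannot name its guards, and so it cannot record *which* tuples of guards satisfy a formula. It can, however, record *how many* do. As in inductive counting (Immerman 1988; Szelepcsényi 1988), listing that many tuples certifies that there are no others. We combine this idea with the semi-ladders of Fabiański et al. (2019).

**Proposition 5.** *Let $\sigma$ be a finite signature of unary and binary relations, $\mathcal K$ a class of finite $\sigma$-structures of bounded expansion, and $\theta(\bar x)$ an existential $\sigma$-formula with $k$ variables in total, where $\bar x$ is nonempty. Expand the structures by $S$. After a further expansion by finitely many unary relations, each defined by an existential formula in which $S$ occurs only positively, $\neg\theta$ is equivalent on the class to an existential formula.*

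*Proof.* Two sets *touch* if they intersect or are joined by an edge. Throughout this proof, edges are those of the $\sigma$-structure. A *ladder* of length $q$ consists of sets $C_1,O_1,\dots,C_q,O_q$ of size at most $k$ such that $C_i$ touches $O_j$ whenever $i<j$, but no $C_j$ touches $O_j$.

We first show that ladders in $\mathcal K$ have bounded length. Let $K_{t,t}$, with $t\ge2$, be an excluded subgraph. By Ramsey's theorem, a long enough ladder has a subladder of length $2t$ with nodes $c_i\in C_i$ (for $i<2t$) and $o_j\in O_j$ (for $j>1$) such that one of the following holds.

- We have $c_i=o_j$ for all $i<j$. Then $c_2=o_3=c_1=o_2$, a contradiction.
- The nodes $c_i$ and $o_j$ are adjacent for all $i<j$. Since $c_j$ and $o_j$ are not adjacent, the nodes $c_1,\dots,c_t$ are distinct, and so are $o_{t+1},\dots,o_{2t}$. They form a $K_{t,t}$, a contradiction.

Let $q_0$ bound the length of ladders, and put $m=k+2kq_0$. Up to equivalence, there are finitely many existential $\sigma$-formulae $\eta(y_1,\dots,y_p)$ with $0\le p\le k$ and at most $m$ variables. For each of them and each $j\le s^p$, add the unary relation

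$$\text{“at least $j$ tuples in $S(x)^p$ satisfy $\eta$”}.$$

Let $\mathbb A$ be an expanded structure with $\mathbb A\models\neg\theta(\bar a)$. Let $Y$ consist of all the sets $S(a_i)$, together with witnesses for each $\eta$ and each tuple in some $S(a_i)^p$ that satisfies it. The size of $Y$ is bounded independently of $\mathbb A$.

We claim that $\mathbb B\models\neg\theta(f(\bar a))$ for every embedding $f$ of $\mathbb A[Y]$ as an induced substructure of an expanded structure $\mathbb B$. The proposition follows, for $\neg\theta$ is then equivalent to the finite disjunction of the existential formulae describing the possible $(\mathbb A[Y],\bar a)$.

The map $f$ sends the tuples in $S(a_i)^p$ that satisfy $\eta$ to tuples in $S(f(a_i))^p$ that satisfy $\eta$. By the new unary relations, these two sets of tuples have equal size. Hence every tuple in the second set has witnesses inside $f(Y)$. In particular $S(f(a_i))\subseteq f(Y)$. Letting $\eta$ describe a substructure, we obtain:

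$(\ast)$ If $B\subseteq S(f(a_i))$ with $|B|\le k$, and $X\supseteq B$ is a set of at most $m$ nodes of $\mathbb B$, then there is a $\sigma$-embedding of $\mathbb B[X]$ into $\mathbb B[f(Y)]$ that fixes $B$ pointwise.

Suppose that the claim fails. Then $\mathbb B[W]\models\theta(f(\bar a))$ for a set $W$ of at most $k$ nodes. Starting from $W$, repeatedly take a component that contains some $f(a_i)$ and delete a centre of it, until no such component is left. The set $W_0$ of deleted nodes contains $f(\bar a)$ and is contained in $f(Y)$.

Let $C$ be a component of $W\setminus W_0$, and put $B=N(C)\cap W$. If $B$ is nonempty, its nodes were deleted as centres of nested sets containing $C$. The smallest of these sets contains some $f(a_i)$, so all of them do. In any case, $B\subseteq S(f(a_i))$ for some $i$.

We now move $C$ into $f(Y)$. Put $O=W\setminus(C\cup B)$, so that $C$ does not touch $O$. Call a set a *copy* of $C$ if it is the image of $C$ under a $\sigma$-embedding of $\mathbb B[B\cup C]$ into $\mathbb B$ that fixes $B$ pointwise. Take a longest ladder in $\mathbb B$ in which every $C_j$ is a copy of $C$. By $(\ast)$, we may assume that it lies in $f(Y)$. It cannot be prolonged by the pair $C,O$, and hence some $C_j$ does not touch $O$. Replacing $C$ by $C_j$ preserves the $\sigma$-isomorphism type of $W$ and leaves the rest of $W$ fixed.

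After treating the components one at a time, we have $W\subseteq f(Y)$. Hence $\mathbb A\models\theta(\bar a)$, a contradiction. ∎

**Theorem 6.** *Let $\mathcal C$ have bounded expansion and let $\varphi$ be an FO classifier. Then bounded template GNNs capture $\varphi$ on $\mathcal C$ in depth $O(\log n)$. Moreover, there is one finite list of 1-bounded layers such that the network for size $n$ is obtained by repeating some of them $\lfloor\log_2n\rfloor+1$ times.*

*Proof.* Write $\varphi$ with $\wedge$, $\neg$ and $\exists$. Apply Proposition 5 at each negation from the inside out, adding a dummy free variable where necessary. By Proposition 4(3), the class has bounded expansion at every stage. After a fixed number of stages, $\varphi$ is equivalent to an existential formula.

The network follows these stages. We maintain that each unary relation is stored as a feature, and that each binary relation and its complement are existentially definable from $E$ and conditions on features. Every existential formula $\theta(x)$ of the current signature is then equivalent to a test.

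In one stage, membership in $R_{i+1}$ is a test, given a bit for $R_i$. A single layer updates this bit and adds it to a counter. By Proposition 4(1), the counter holds $\ell(v)$ after $\lfloor\log_2n\rfloor+1$ repetitions. Now $S$ is existentially definable using comparisons of levels, so one further layer computes the new unary relations and the number $|S(v)|\le s$. Finally, $\neg S(x,y)$ holds exactly when $S(x)$ has $|S(x)|$ distinct elements other than $y$, which is an existential condition.

After the last stage, one layer evaluates the existential formula equivalent to $\varphi$. ∎

## 4 Template GNNs and Excluded Triangle Trees

We next show that FO collapses to $\mathrm{GML}(*)$ on every class $\mathcal C$ that excludes a triangle tree as a minor. The previous construction does not give this, since its levels are unbounded already on trees. We use a back-and-forth argument in infinite models instead. For saturation and compactness, see Hodges (1993).

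### 4.1 Closures and cycles

We may assume that each graph has a node adjacent to all others. Indeed, let $G^+$ be $G$ with such a node added and marked by a fresh proposition. The graphs $G^+$ exclude any triangle tree that contains two disjoint copies of the original excluded one. FO classifiers translate from $G$ to $G^+$ by relativisation. Conversely, for each $\psi\in\mathrm{GML}(*)$ there are two formulae of $\mathrm{GML}(*)$ that express in $(G,v)$ the truth of $\psi$ in $G^+$ at $v$ and at the added node, respectively. They are constructed by simultaneous induction, distinguishing which quantified variables denote the added node.

Let $H=\triangle_{d,h}$ be an excluded minor, and put $t=|V(H)|$. Expand the graphs by a unary predicate for every formula of $\mathrm{GML}(*)$, and let $\Theta$ be the first-order theory of the resulting class. In this section, a *model* is an $\aleph_1$-saturated model of $\Theta$. Models are connected. Their finite subgraphs occur in members of the class, and so have neither $H$ nor $K_{t,t}$ as a minor.

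The *colour* of a node is the set of predicates that it satisfies. Under $\Theta$, every existential formula with one free variable is equivalent to a predicate. Hence the colour of $v$ determines, for every existential $\theta$ and every $j$, whether $\theta(v,\bar y)$ has at least $j$ solutions. We shall prove that the colour determines the whole first-order type of $v$.

An *$\exists$-map* is a partial map between models that has countable domain and preserves the truth of existential formulae. It is in particular a partial isomorphism. By saturation, it extends to an $\exists$-map on any larger countable domain.

The role of the guards is now played by existential algebraic closure, as used for graphs by Cherlin, Shelah, and Shi (1999).

**Definition 7 (Closure and convexity).** Let $M$ be a model. The *closure* $\mathrm{cl}(v)$ is the union of all finite sets of the form $\{u\mid M\models\theta(v,u)\}$ with $\theta$ existential. It is countable and contains $v$. Two nodes are *comparable* if one lies in the closure of the other.

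An *$A$-path* is a path of length at least two that meets $A$ exactly in its ends. A nonempty countable set $A$ is *convex* if $\mathrm{cl}(v)\subseteq A$ for all $v\in A$ and the ends of every $A$-path are comparable.

The third item below is an existential version of the separation lemma of Neumann (1976).

**Proposition 8.** *Let $v\in M$ and $D=\mathrm{cl}(v)$.*
1. *If an existential formula $\theta(\bar u,y)$ with $\bar u$ in $D$ has finitely many solutions, then they lie in $D$. In particular, $\mathrm{cl}(u)\subseteq D$ for all $u\in D$.*
2. *An $\exists$-map $g$ with domain $D$ has image $\mathrm{cl}(g(v))$, and its inverse is an $\exists$-map.*
3. *For countable sets $X\supseteq D$ and $U$, some $\exists$-map $X\to M$ fixes $D$ pointwise and sends $X\setminus D$ outside $U$.*

*Proof.* Every tuple from $D$ lies in $F^p$ for some finite set $F$ that is existentially definable from $v$.

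For 1, let $\bar u\in F^p$, and let $j$ be the number of solutions. The set $Q$ of tuples in $F^p$ at which $\theta$ has more than $j$ solutions is existentially definable from $v$. So is $F^p\setminus Q$, by listing the $|Q|$ members of $Q$. The solutions of $\theta$ at tuples in $F^p\setminus Q$ therefore form a finite set that is existentially definable from $v$.

For 2, the nodes $v$ and $g(v)$ have the same colour. Hence an existential formula has finitely many solutions at $v$ exactly when it does at $g(v)$, and in that case $g$ maps the first solution set onto the second. Applied to the sets $F$, this gives the image. Applied to $\{\bar w\in F^p\mid M\models\eta(\bar w)\}$ with $\eta$ existential, it shows that the inverse preserves $\eta$.

For 3, let $\pi$ be the existential type over $D$ of a finite tuple outside $D$. By saturation, it suffices to find infinitely many pairwise disjoint realisations of $\pi$. A tuple indexed by a set $I$ of positions is a *core* if it extends to an infinite sequence of realisations whose parts outside $I$ are pairwise disjoint. Every realisation is a core, with $I$ the set of all positions. By saturation, being a core is expressed by a set of existential formulae over $D$.

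Take a core with $I$ minimal, and suppose that $I\ne\emptyset$. Its entries lie outside $D$, so item 1 and saturation give infinitely many cores indexed by $I$. Infinitely many of them agree on some $J\subsetneq I$ and are pairwise disjoint on $I\setminus J$. Any finite number of these can be extended, one at a time, to realisations that are pairwise disjoint outside $J$. Their common part is thus a core, contradicting minimality. Hence $I=\emptyset$, as required. ∎

The shape of the excluded minor enters through the next proposition.

**Proposition 9.** *Every cycle $Z$ through two nodes $x$ and $y$ of a model meets $\mathrm{cl}(x)\cap\mathrm{cl}(y)$.*

*Proof.* Suppose not, and put $X=Z\cup\mathrm{cl}(x)\cup\mathrm{cl}(y)$. Let $\tau$ be the complete $d$-ary tree of height $h$ with every edge subdivided four times. We assign $\exists$-maps $g_\alpha\colon X\to M$ to its nodes one at a time, from the top down, beginning with the identity.

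At odd depth, $g_\alpha$ agrees with the map of the parent on $\mathrm{cl}(x)$. At even depth, it agrees with it on $\mathrm{cl}(y)$. In both cases, the rest of $X$ is sent to *fresh* nodes, outside all earlier images. This is possible by Proposition 8(2,3).

Put $Z_\alpha=g_\alpha(Z)$. Each $Z_\alpha$ meets the cycle of its parent. The nodes that it inherits were fresh for the parent, because $Z\cap\mathrm{cl}(x)$ and $Z\cap\mathrm{cl}(y)$ are disjoint. Hence two of the cycles intersect only if they belong to siblings or to a parent and its child.

For each original node $\alpha$ of the tree, let $B_\alpha$ be the union of $Z_\alpha$ and the cycles of its children in $\tau$. These sets are connected and pairwise disjoint. Consider a subdivided edge $\alpha,\alpha_1,\dots,\alpha_4,\alpha'$, listed downwards. The cycle $Z_{\alpha_3}$ avoids all these sets. The disjoint cycles $Z_{\alpha_2}$ and $Z_{\alpha_4}$ contain paths from $B_\alpha$ and $B_{\alpha'}$, respectively, that meet $Z_{\alpha_3}$ exactly in their last nodes.

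Contract these paths into $B_\alpha$ and $B_{\alpha'}$, and contract $Z_{\alpha_3}$ to a triangle through the two last nodes. Doing this for every edge exhibits $H$ as a minor, a contradiction. ∎

### 4.2 Convex sets

We shall build isomorphisms between convex sets, adding one closure at a time.

**Proposition 10.**
1. *Every $\mathrm{cl}(v)$-path lies on a cycle that meets $\mathrm{cl}(v)$ only in the ends of the path. The set $\mathrm{cl}(v)$ is convex.*
2. *If $A$ is convex and $K$ is a component of $M-A$, then $N(K)$ is finite and contains a node $b$ with $N(K)\subseteq\mathrm{cl}(b)$.*

*Proof.* For 1, Proposition 8(3) gives an internally disjoint $\mathrm{cl}(v)$-path with the same ends $u,u'$, and hence the cycle. By Proposition 9, this cycle meets $\mathrm{cl}(u)\cap\mathrm{cl}(u')\subseteq\mathrm{cl}(v)$. It can do so only in $u$ or $u'$, which are therefore comparable.

For 2, the set $N(K)$ is nonempty because $M$ is connected, and any two of its nodes are comparable. By Proposition 8(1), each finite nonempty $B\subseteq N(K)$ contains a node $b$ with $B\subseteq\mathrm{cl}(b)$. Take a finite connected subset of $K$ with an edge to every node of $B$. By Proposition 8(3), it has $t$ disjoint images under $\exists$-maps fixing $\mathrm{cl}(b)$. As $K_{t,t}$ is not a minor, $|B|<t$. So $N(K)$ is finite, and we may take $B=N(K)$. ∎

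**Proposition 11.** *Let $A$ be convex, $K$ a component of $M-A$, and $b\in A$ a node with $N(K)\subseteq\mathrm{cl}(b)$. If $z\in K$ is adjacent to $b$, then $\mathrm{cl}(z)\subseteq K\cup\mathrm{cl}(b)$, and $A\cup\mathrm{cl}(z)$ is convex.*

*Proof.* Suppose that $u\in\mathrm{cl}(z)$ lies outside $K\cup\mathrm{cl}(b)$. Take an existential formula $\theta(z,y)$ with finitely many solutions and a finite set $W$ with $M[W]\models\theta(z,u)$. Split $W$ into $W_0=W\cap\mathrm{cl}(b)$, $W_1=W\cap K$ and the remainder $W_2$, which contains $u$. No edge joins $W_1$ to $W_2$.

By Proposition 8(3), there are $\exists$-maps $g_1,g_2,\dots$ fixing $\mathrm{cl}(b)$ for which the sets $g_i(W_1\cup W_2)$ are pairwise disjoint. By Ramsey's theorem and the absence of $K_{t,t}$, we may assume that no edge joins two of these sets. Then $g_1$ on $W_0\cup W_1$, together with $g_j$ on $W_2$, is a partial isomorphism. Hence $\theta(g_1(z),g_j(u))$ holds for every $j$. This is impossible, as $g_1(z)$ has the colour of $z$.

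For convexity, let $P$ be an $(A\cup\mathrm{cl}(z))$-path. Its ends are comparable if both lie in $A$ or both lie in $\mathrm{cl}(z)$. Otherwise, one end lies in $\mathrm{cl}(z)\setminus A\subseteq K$ and the other end $u$ lies in $A\setminus\mathrm{cl}(z)$. Then the inner nodes of $P$ lie in $K$, and $u\in N(K)\subseteq\mathrm{cl}(b)$. It follows that $b\notin\mathrm{cl}(z)$.

We find a cycle through $z$ and $b$ that meets $\mathrm{cl}(b)$ only in $\{b,u\}$.

- If $u\ne b$, apply Proposition 10(1) to a path $b,z,\dots,u$ through $K$.
- If $u=b$, the neighbour of $b$ on $P$ is a node of $K$ other than $z$. Join it to $z$ inside $K$.

This cycle avoids $\mathrm{cl}(z)\cap\mathrm{cl}(b)$, contradicting Proposition 9. ∎

In the other model, the new closure must be placed away from everything chosen before. Being far from a node is not an existential property, so this needs a separate argument.

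**Proposition 12.** *Let $D=\mathrm{cl}(b)$, let $z\notin D$ be adjacent to $b$, and let $U$ be countable. The existential type $\pi$ of $z$ over $D$ has a realisation whose component in $M-D$ is disjoint from $U$.*

*Proof.* By Proposition 10, each component of $M-D$ has a finite neighbourhood. Hence balls in $M-D$ are first-order definable with parameters. Suppose that the statement fails. By saturation, finitely many balls in $M-D$, of some radius $r\ge1$, cover all realisations of $\pi$. Therefore:

$(\dagger)$ Every infinite sequence of realisations has infinitely many members at pairwise distance at most $2r$ in $M-D$.

By Proposition 8(2,3), there are infinitely many realisations whose closures are pairwise disjoint outside $D$. By $(\dagger)$, two of them, say $z_0$ and $z_1$, are joined by a path $Q$ in $M-D$. Together with $b$, this path forms a cycle that meets $D$ only in $b$. Proposition 9 gives $b\in\mathrm{cl}(z_0)$ and $b\in\mathrm{cl}(z_1)$, and so $\mathrm{cl}(z_0)\cap\mathrm{cl}(z_1)=D$.

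Put $X=\bigcup_{y\in Q}\mathrm{cl}(y)$. Choose $\exists$-maps $g_1=\mathrm{id},g_2,\dots$ on $X$ such that $g_{i+1}$ agrees with $g_i$ on $\mathrm{cl}(z_{i\bmod2})$ and sends the rest of $X$ outside all earlier images. These maps fix $D$, and $g_i(X)\cap g_j(X)=D$ whenever $|i-j|\ge2$.

The paths $Q_i=g_i(Q)$ lie in $M-D$, and $Q_i$ shares with $Q_{i+1}$ an end $y_i$ that realises $\pi$. By Proposition 8(2), the closure of each node of $Q_i$ lies in $g_i(X)$. Thus, if $|i-j|\ge2$, the paths $Q_i$ and $Q_j$ are disjoint, and by Proposition 9 no cycle in $M-D$ meets both.

By $(\dagger)$, there are $i,j$ with $j-i>6r$ and a path $R$ of length at most $2r$ from $y_i$ to $y_j$ in $M-D$. The union of $Q_{i+1},\dots,Q_j$ contains a path from $y_i$ to $y_j$. That path meets each of $Q_{i+1},\dots,Q_j$, since only consecutive ones intersect. The nodes of $R$ cut it into at most $2r$ segments, so some segment meets at least four of the paths $Q_l$.

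This segment is not a single edge, because an edge of $Q_l$ can meet only $Q_{l-1}$, $Q_l$ and $Q_{l+1}$. It therefore forms a cycle with a subpath of $R$. The cycle lies in $M-D$ and meets two non-consecutive paths, a contradiction. ∎

### 4.3 From first-order logic to template modal logic

We can now assemble the back-and-forth system.

**Theorem 13.** *If $\mathcal C$ excludes a triangle tree as a minor, then every FO classifier is equivalent on $\mathcal C$ to a formula of $\mathrm{GML}(*)$. Hence it is captured on all of $\mathcal C$ by a single 1-bounded template GNN.*

*Proof.* Let $M$ and $M'$ be models. Call an isomorphism $f\colon A\to A'$ between convex subsets *good* if its restriction to $\mathrm{cl}(v)$ is an $\exists$-map for every $v\in A$. By Proposition 8(2), inverses of good maps are good. Unions of countable chains of good maps are also good. If $a\in M$ and $a'\in M'$ have the same colour, then $a\mapsto a'$ is an $\exists$-map, and it extends to a good map $\mathrm{cl}(a)\to\mathrm{cl}(a')$.

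We first show that a good map $f\colon A\to A'$ extends to $A\cup\mathrm{cl}(z)$ whenever $K$, $b$ and $z$ are as in Proposition 11. Put $D=\mathrm{cl}(b)$ and $D'=\mathrm{cl}(f(b))$. Extend $f|_D$ to an $\exists$-map defined at $z$. The image of $z$ lies outside $D'$ and is adjacent to $f(b)$. By Proposition 12, we may choose this image $z'$ so that its component $K'$ in $M'-D'$ avoids $A'$. Then $K'$ is a component of $M'-A'$ with $N(K')\subseteq D'$. Extend further to an $\exists$-map $g$ from $D\cup\mathrm{cl}(z)$ onto $D'\cup\mathrm{cl}(z')$.

Proposition 11 applies in both models. It shows that $A\cup\mathrm{cl}(z)$ and $A'\cup\mathrm{cl}(z')$ are convex, that $\mathrm{cl}(z)\setminus D\subseteq K$, and that $\mathrm{cl}(z')\setminus D'\subseteq K'$. The new nodes thus have no neighbours in $A\setminus D$ and $A'\setminus D'$, respectively. Hence $f\cup g$ is a good map.

Next we extend $f$ to an arbitrary node of $M$. Take a countable elementary substructure $M_0$ of $M$ containing $A$ and that node. It contains the closure of each of its nodes. If there is a node $y\in M_0\setminus A$, let $K$ be its component in $M-A$ and choose $b$ by Proposition 10(2). Some path from $y$ to a neighbour of $b$ avoids the finite set $N(K)$. By elementarity, there is such a path in $M_0$. Its last node $z$ lies in $K\cap M_0$, so the previous step properly enlarges the domain of $f$ inside $M_0$. Iterating, and taking unions at limits, we reach the domain $M_0$ at a countable stage.

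The good maps therefore form a back-and-forth system, and nodes of the same colour satisfy the same first-order formulae. Every structure satisfying $\Theta$ has an $\aleph_1$-saturated elementary extension. By compactness, every formula $\varphi(x)$ is thus equivalent under $\Theta$ to a Boolean combination of the unary predicates. ∎

## 5 Lower Bounds and the Trichotomy

It remains to show that the two upper bounds are optimal. All nodes in this section carry the same initial label. We begin by showing that bounded aggregation is slow to notice one missing tip in a triangle tree.

**Theorem 14.** *Fix a finite set $\mathcal T$ and a number $c$. A $c$-bounded $\mathcal T$-GNN that agrees with $\varphi_\triangle$ on all subgraphs of triangle trees with at most $n$ nodes has $\Omega(\log n)$ layers.*

*Proof.* Let the templates have at most $k$ nodes, and let the network have $L$ layers. Put $m=ck$. Obtain $G$ from $\triangle_{2m+2,\,3mL+1}$ by deleting the tip of one edge $e$ at the root. There are two kinds of nodes, tree nodes and tips. The *height* of a tree node is its distance to the leaves, and the height of a tip is that of its lower neighbour.

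We show by induction that, after $l$ layers, nodes of the same kind and of height at least $3ml$ have equal features. This is clear for $l=0$. Let $v$ and $v'$ be of the same kind and of height at least $3m(l+1)$. By Proposition 1(1) and symmetry, it suffices to show that the $m$-view of $v$ after $l$ layers is contained in that of $v'$.

Let $v\in W$ with $|W|\le m$. Let $W_0$ be the union of the components of $G[W]$ that contain a node of height below $3ml$, and put $W_1=W\setminus W_0$. All heights in $W_0$ are at most $3ml+m-2$, so $v\in W_1$. On $W_1$, the feature of a node depends only on its kind.

The tree nodes in $W_1$ and the neighbours of the tips in $W_1$ induce a forest on at most $2m$ nodes. Make it a tree by adding one node adjacent to one node of each component. We embed this tree into the tree underlying $G$. Send $v$ to $v'$ or, if these are tips, send the edge of $v$ to the edge of $v'$. Then continue downwards, using distinct children and avoiding $e$. The branching $2m+2$ leaves enough room.

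An embedding of a tree into a tree is induced, and this one extends to the tips. We obtain a kind-preserving induced embedding of $G[W_1]$ that sends $v$ to $v'$ and uses only heights at least $3ml+m$. It preserves features, and its image neither meets $W_0$ nor has an edge to it. Together with the identity on $W_0$, it gives the required copy of $(G[W],v)$ at $v'$.

After $L$ layers, the root thus has the same feature as a child of the root that is not on $e$. The root satisfies $\varphi_\triangle$ and that child does not. Hence $n<|V(G)|=2^{O(L)}$. ∎

Unbounded aggregation can detect this missing tip by comparing the degree with the number of triangles. To defeat it, we use graphs in which all small pattern counts agree.

**Theorem 15.** *Fix $k\ge3$, and consider template GNNs with arbitrary aggregation functions whose templates have at most $k$ nodes.*
1. *For every $L\ge1$ there is a planar graph of treewidth two with $2^{O(L)}$ nodes on which no such network with $L$ layers agrees with $\varphi_\triangle$.*
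2. *There is a graph $G_k$ on which no such network, of any depth, agrees with $\varphi_\triangle$. The class $\{G_k\mid k\ge3\}$ is nowhere dense.*

*Proof.* The *book* $B_j$ consists of an edge and $j$ further nodes adjacent to both of its ends. For $i\in\{0,1\}$, let $H_i$ be the disjoint union of $\binom{k+1}{j}$ copies of $B_j$ over all $0\le j\le k+1$ with $j\equiv i\pmod2$.

If $F$ is connected and has at most $k$ nodes, the number of injective homomorphisms $F\to B_j$ is a polynomial in $j$ of degree at most $k$. Its $(k+1)$st finite difference vanishes. Hence $F$ has the same number $\beta(F)$ of injective homomorphisms into $H_0$ and into $H_1$.

Let $I_i$ be a bipartite graph with no cycle of length at most $2k$. Suppose that its edges are properly coloured by the nodes of $H_i$, and that every right node sees every colour. Define a graph on the left nodes by placing a copy of $H_i$, called a *tile*, on the neighbours of each right node according to the colours. Let $G$ be the disjoint union of the two resulting graphs.

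By the girth condition, each edge of $G$ belongs to a unique tile, and each cycle of length at most $k$ lies in one tile. So does each 2-connected subgraph with at most $k$ nodes. Call a left node *full* if it sees every colour. A full node satisfies $\varphi_\triangle$ exactly when it comes from $I_0$, because $B_0$ occurs only in $H_0$.

We show by induction that, after $l$ layers, all nodes at distance greater than $kl$ from every non-full node have the same feature. This is clear for $l=0$. Let $v$ be at distance greater than $k(l+1)$ from every non-full node. For a rooted, feature-labelled graph $F$ with at most $k$ nodes, let $\mathrm{inj}(F,v)$ count the label-preserving injective homomorphisms into $G$ that send the root to $v$. Non-edges of templates are handled by inclusion–exclusion. It therefore suffices to prove, by induction on $|V(F)|$, that $\mathrm{inj}(F,v)$ is the same for all such $v$.

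If $F$ is disconnected, let $F_1$ be the component of the root and $F_2$ the remainder. Multiply $\mathrm{inj}(F_1,v)$ by the number of label-preserving injective homomorphisms $F_2\to G$, which does not depend on $v$. The product equals $\mathrm{inj}(F,v)$ plus the counts of smaller graphs, which arise when the two images overlap. The induction hypothesis applies.

If $F$ is connected, its images contain only full nodes with the common feature, so labels can be ignored. Count the homomorphisms that send the root to $v$ and are injective on each block of $F$, choosing the blocks in order away from the root. Each block is mapped into one tile, and a full node occupies each position of $H_i$ in exactly one tile. The count is therefore $\prod_B\beta(B)$, taken over the blocks $B$ of $F$. It also equals $\mathrm{inj}(F,v)$ plus the counts of the proper quotients of $F$ that identify no two nodes of a block. Again the induction hypothesis applies.

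For 1, let $I_i$ be the ball of radius $2(kL+1)$ around a left node of the $|V(H_i)|$-regular tree. Then $G$ has $2^{O(L)}$ nodes. Its blocks are books, so it is planar and has treewidth two. The two central nodes receive the same feature but disagree on $\varphi_\triangle$.

For 2, let $I_i$ be a finite $|V(H_i)|$-regular bipartite graph of girth greater than $2k$. Regular graphs of any degree and arbitrarily large girth exist (Sachs 1963), and we may pass to a bipartite double cover. König's theorem supplies the edge colouring. All nodes of the resulting graph $G_k$ are full, so they have equal features in every layer.

Finally, if $k\ge2r+1$, the balls of radius $2r+1$ in $I_i$ are trees. The balls of radius $r$ in $G_k$ then have treewidth at most two. For each $r$, only finitely many $k$ remain, so the class has locally bounded treewidth and is nowhere dense. ∎

Putting the bounds together yields our main result.

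**Theorem 16.** *Let $\mathcal C$ be a minor-closed class of graphs.*
1. *If $\mathcal C$ omits a triangle tree, bounded template GNNs capture every FO classifier on $\mathcal C$ in constant depth.*
2. *If $\mathcal C$ contains all triangle trees but not all graphs, they capture every FO classifier on $\mathcal C$ in depth $O(\log n)$, and $\varphi_\triangle$ requires depth $\Omega(\log n)$.*
3. *If $\mathcal C$ contains all graphs, they do not capture $\varphi_\triangle$ on $\mathcal C$ in any depth.*

*In particular, $\mathrm{GML}(*)$ defines all FO classifiers on $\mathcal C$ if and only if $\mathcal C$ omits a triangle tree.*

*Proof.* Item 1 is Theorem 13. In item 2 the class has bounded expansion and contains all subgraphs of triangle trees, so Theorems 6 and 14 apply. Item 3 follows from Theorem 15(2). The last statement follows from Theorems 13 and 14, since each formula of $\mathrm{GML}(*)$ is captured in constant depth. ∎

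## 6 Conclusions and Future Work

We asked when finitely many templates give a GNN the power of first-order logic, and settled the question for minor-closed classes. Triangle trees are the only obstruction to constant depth, and logarithmic depth suffices whenever any minor is excluded. The classifier $\varphi_\triangle$ decides which case occurs: if it is captured on such a class in constant or in logarithmic depth, then so is every FO classifier.

**Open questions and future work.** Several questions remain.

- Theorem 13 relies on compactness, and Theorem 6 uses Ramsey's theorem at each negation. How large must the templates be in terms of the formula?
- On which minor-closed classes does constant depth suffice when aggregation is unbounded? Theorems 13 and 15 give a sufficient condition and an obstruction.
- Is there a similar classification for classes that are only closed under subgraphs?
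- Does Theorem 6 extend to first-order logic with counting if sum aggregation is allowed?
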